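\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\Prb}{\mathbf{P}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\pE}{\widetilde{\mathbf{E}}}
\DeclareMathOperator{\Ind}{\mathbf{I}}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Refuting random $k$-iSAT]{Refuting random signed $k$-SAT with Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Interval $k$-SAT ($k$-iSAT), variables range over $[0,1]$ and a literal asks a variable to lie in a given interval. A uniformly random formula with $n$ variables and $m$ clauses is unsatisfiable with high probability once $m/n\ge 2k2^k$. We ask when this can be proved efficiently.

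For all sufficiently large fixed $k$, we show that for the sum-of-squares hierarchy the answer is $m/n=k!/2^k$, up to a factor polynomial in $k$. With high probability, a polynomial-time algorithm refutes the formula at ratios above $k^{1+o(1)}k!/2^k$, whereas sum-of-squares needs degree linear in $n$ at ratios below $k^{-1/2-o(1)}k!/2^k$. The threshold of the natural linear program is $k^{3/2}k!/2^k$, up to a factor polylogarithmic in $k$. For $k=3$, a counting test succeeds at ratio $110$, although resolution needs exponential size at every constant ratio.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{signed literal} is a condition $x\in S$, where $x$ is a variable ranging over some set of truth values and $S$ belongs to a prescribed family of subsets. \emph{Signed $k$-SAT} asks whether a conjunction of clauses, each a disjunction of $k$ such literals, has a satisfying \emph{interpretation}, that is, a choice of values that makes every clause true. If the truth values form $[0,1]$ and the subsets are intervals, the problem is called \emph{Interval $k$-SAT}, or \emph{$k$-iSAT}. If only the literals $x\le a$ and $x\ge a$ are allowed, it is called \emph{regular}. Signed formulas come from many-valued logic; see~\cite{BHM} for a survey. Their worst-case complexity was classified by Chepoi, Creignou, Hermann and Salzer~\cite{CCHS}.

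Random signed formulas were first studied experimentally. Many\`a, B\'ejar and Escalada-Imaz~\cite{MBE} observed a phase transition in regular 3-SAT, with the hardest instances near the transition. Laus and Theis~\cite{LT} proved that random regular formulas become unsatisfiable at a bounded ratio $m/n$ of clauses to variables, however many truth values there are. Ballerstein and Theis~\cite{BT} introduced the uniformly random $k$-iSAT formula. They gave an algorithm that satisfies it with high probability (whp) when $k=3$ and $m/n\le 2.3$, and they asked for a ratio above which it is unsatisfiable.

A first moment argument provides such a ratio (Lemma~\ref{lem:unsat}), but it does not help a solver, which has to \emph{refute} the formula it is given. For classical random $k$-SAT with $k\ge3$, refutation appears to be hard at every constant ratio. Resolution needs exponential size~\cite{CS,BW}, and the sum-of-squares (SoS) hierarchy of semidefinite programs needs degree linear in $n$~\cite{Gri,Sch}. Feige~\cite{Fei02} made hardness of this kind into a widely used hypothesis. Regular formulas over $[0,1]$ inherit the SoS lower bound, because restricting the variables to $\{0,1\}$ gives a classical random formula.

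Interval formulas behave differently. Whatever value a variable takes, it lies in only about an $\ell$-fraction of the intervals of length $\ell$. Hence clauses whose intervals have total length less than~$1$ cannot all be satisfied once they are numerous, and counting proves it. A random clause is of this kind with probability of order $1/\gamma_k$, where
\[
  \gamma_k:=k!/2^k .
\]

\subsection*{Our results}
We prove that, for large $k$, this obstruction determines the refutation threshold of the whole SoS hierarchy up to a factor polynomial in~$k$. For every sufficiently large fixed $k$ and every fixed ratio $c=m/n$, the following hold whp.
\begin{itemize}
\item If $c\le k^{-1/2}(\log k)^{-3}\gamma_k$, every SoS refutation has degree linear in $n$.
\item If $c\ge k(\log k)^{3}\gamma_k$, a polynomial-time semidefinite algorithm refutes the formula, and so does SoS of degree $2k$.
\item The natural linear relaxation is feasible if $c\le k^{3/2}(\log k)^{-3}\gamma_k$, and infeasible if $c\ge k^{3/2}(\log k)^{3}\gamma_k$.
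\end{itemize}
So the unsatisfiable phase, which includes all ratios from $2k2^k$ on, contains a second transition at $c=k^{O(1)}(k/2e)^k$. There the SoS degree falls from linear to constant. The semidefinite algorithm also works at ratios a factor $k^{1/2-o(1)}$ below the threshold of the linear program.

For $k=3$, we show that adding up clique numbers of interval graphs whp refutes the formula if $c\ge110$. Resolution needs exponential size on the same formulas.

\subsection*{Earlier work on refutation}
For random constraint satisfaction problems over a fixed finite domain, the exponent of $n$ in the number of constraints that SoS needs is governed by $t$-wise independent distributions on the satisfying assignments of a constraint. With uniformly random negations, this is due to Allen, O'Donnell and Witmer~\cite{AOW} and to Kothari, Mori, O'Donnell and Witmer~\cite{KMOW}. Chan, d'Orsi and Xu~\cite{CDX} treat problems without negations; see also~\cite{ACLM}. That \emph{some} constant ratio suffices for iSAT is in line with this theory. The theory does not locate the constant. At a constant ratio each variable can adapt to the literals in which it occurs, and most of our work goes into controlling this effect.

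Our lower bound uses the main theorem of~\cite{KMOW} as a black box, together with a pairwise independent distribution of Ramachandra and Natarajan~\cite{RN}. We construct the marginals that these results need by a majority vote, in the spirit of Kim and Roche's algorithm for the perceptron~\cite{KR}, followed by a repair step. The quadratic inequality behind our semidefinite algorithm is the one in Kounias' bound for a union of events (see~\cite{RN}). Certificates built from such polynomials appear in~\cite{AOW}.

\subsection*{Organization}
Section~\ref{sec:algo} describes the algorithms and states the theorems. Section~\ref{sec:int} contains two estimates for random intervals. Sections~\ref{sec:clique} and~\ref{sec:sdp} analyze the counting test and the semidefinite test. Section~\ref{sec:frac} treats the linear program, and Section~\ref{sec:sos} derives the SoS lower bound. Section~\ref{sec:concl} lists open questions. Standard arguments are in the appendix.

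\subsection*{Conventions}
The parameters $k$ and $c$ are fixed while $n\to\infty$. ``Large $k$'' means that $k$ exceeds an absolute constant, which we do not optimize. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript says otherwise. Logarithms are natural, and an $o(1)$ in an exponent of $k$ refers to $k\to\infty$. Arithmetic on interval endpoints has unit cost.

\section{Refutation algorithms for random $k$-iSAT}\label{sec:algo}

\subsection{The random model}
As in~\cite{BT}, the formula $F$ has variables $x_1,\dots,x_n$ and $m=\lfloor cn\rfloor$ independent clauses
\[
  C=\bigl(x_{i_1}\in I_1\vee\dots\vee x_{i_k}\in I_k\bigr).
\]
The tuple $(i_1,\dots,i_k)$ of distinct indices is uniform. Independently, each $I_j$ is the closed interval spanned by two independent uniform points of $[0,1]$. Its length $\ell_j$ has density $2(1-\ell)$, and given the length its left endpoint is uniform on $[0,1-\ell_j]$.

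Let $A_i$ consist of $0$ and the left endpoints of the literals on $x_i$. Lowering a value of $x_i$ to the nearest element of $A_i$ keeps every true literal true. So we may restrict interpretations to the finite set $A:=\prod_i A_i$.

\subsection{Proof systems}
A real function on $A$ has \emph{degree at most $d$} if it is a sum of functions of at most $d$ variables each. A \emph{pseudo-expectation of degree $d$} for $F$ is a linear functional $\pE$ on these functions such that
\begin{itemize}
\item $\pE 1=1$;
\item $\pE f^2\ge0$ whenever $\deg f\le d/2$;
\item $\pE\bigl(f\cdot\Ind[C\text{ is violated}]\bigr)=0$ for every clause $C$, whenever $\deg f\le d-k$.
\end{itemize}
Evaluation at a satisfying interpretation is an example. A pseudo-expectation of degree $d$ rules out SoS refutations of degree $d$ in the indicators $z_{i,a}=\Ind[x_i=a]$, $a\in A_i$.

A nonnegative function of $k$ variables is the square of a function of the same variables. Hence, if $d\ge2k$, then on any $k$ variables $\pE$ is a genuine expectation. On the variables of a clause, the corresponding distribution satisfies the clause.

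For \emph{resolution} we use the Boolean variables $z_{i,a}$. The initial clauses say that each $x_i$ takes exactly one value. In addition, each clause of $F$ becomes the disjunction of all $z_{i_j,a}$ with $a\in A_{i_j}\cap I_j$.

\subsection{Description of the algorithms}
Each algorithm either reports ``unsatisfiable'' or gives up. The \emph{clique number} of a finite family of intervals is the largest number of them with a common point.

\begin{algo}[Clique test]\label{alg:clique}\mbox{}
\begin{enumerate}[(1)]
\item Keep the clauses with $\ell_1+\dots+\ell_k\le 1/2$. Let $m'$ be their number.
\item For each $i$, compute the clique number $\omega_i$ of the intervals on $x_i$ in kept clauses.
\item Report ``unsatisfiable'' if $\sum_i\omega_i<m'$.
\end{enumerate}
\end{algo}

The report is correct, because an interpretation makes at most $\sum_i\omega_i$ literals of kept clauses true. The running time is that of sorting the endpoints.

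The second algorithm solves a linear program. A \emph{fractional interpretation} of $F$ is a family of probability measures $\mu_1,\dots,\mu_n$ on $[0,1]$ such that
\[
  \mu_{i_1}(I_1)+\dots+\mu_{i_k}(I_k)\ge1\qquad\text{for every clause.}
\]
We may take $\mu_i$ to be supported on $A_i$, so existence can be decided in polynomial time. If there is no fractional interpretation, then $F$ is unsatisfiable.

The third algorithm is meant for large $k$. It uses clauses with one long interval, which are more frequent by a factor of order $k^2$ than those of total length at most~$1$. Call an $r$-tuple of intervals \emph{short} if its lengths satisfy
\begin{equation}\label{eq:short}
  \sum_j\ell_j\le1-\frac{22}{r},\qquad \sum_j\ell_j^2\le\frac8r,\qquad \max_j\ell_j\le\frac{2\log r}{r}.
\end{equation}
A clause $C$ is \emph{lopsided} if one of its intervals, the \emph{head}, has length at least $1/4$ and misses the point $1/2$, and the other $k-1$ intervals, the \emph{tail}, form a short tuple. For large $k$ the head is unique. Let $i(C)$ be the index of its variable. Put $\sigma_C=+1$ if the head lies to the right of $1/2$, and $\sigma_C=-1$ otherwise.

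Let $L:=\lceil2\log_2k\rceil$. A \emph{dyadic interval} is one of the $2^t$ cells of the partition of $[0,1]$ into equal parts, for some level $1\le t\le L$. Here and below, cells contain their left ends. For a tail interval $I$, let $I^+$ be the union of the cells of level $L$ that meet $I$. It is a disjoint union of at most $2L$ dyadic intervals, which we call its \emph{pieces}.

\begin{algo}[Semidefinite test, with an integer parameter $H$]\label{alg:sdp}\mbox{}
\begin{enumerate}[(1)]
\item For each $i$, compute the clique number $\omega_i$ of the intervals $I^+$ that come from tail literals on $x_i$ in lopsided clauses.
\item Keep the lopsided clauses all of whose tail variables have $\omega_i\le H$. Let $m'$ be their number.
\item Form the $0/1$ matrix $B$ with a row for each kept clause $C$ and a column for each pair $(i,Q)$ with $Q$ dyadic. The entry is $1$ if $C$ has a tail literal on $x_i$ with piece~$Q$.
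\item Let $M$ be the matrix whose $i$th row is $\sum_{C:\,i(C)=i}\sigma_CB_C$, where $B_C$ is the row of $C$. Put $R:=\sum_i\bigl|\sum_{C:\,i(C)=i}\sigma_C\bigr|$. Both sums run over kept clauses.
\item Compute an upper bound $\Sigma$, tight within a factor $2$, for
\[\max\bigl\{\langle MM^\top,U\rangle : U\succeq0,\ U_{ii}=1\text{ for all }i\bigr\}.\]
\item Report ``unsatisfiable'' if $m'>\sum_i\omega_i+R+\sqrt{Ln\Sigma}$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:sound}
If Algorithm~\ref{alg:sdp} reports ``unsatisfiable'', then $F$ has no pseudo-expectation of degree $2k$. In particular, $F$ is unsatisfiable.
\end{lemma}

We can now state the results. The first is the main theorem.

\begin{theorem}\label{thm:main}
For all large $k$ and every fixed $c>0$, the following hold.
\begin{enumerate}[(a)]
\item If $c\ge k(\log k)^3\gamma_k$, then Algorithm~\ref{alg:sdp}, with a suitable $H=H(k,c)$, whp refutes $F$. Hence whp $F$ has no pseudo-expectation of degree $2k$.
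\item If $c\le k^{-1/2}(\log k)^{-3}\gamma_k$, then whp $F$ has a pseudo-expectation of degree $\Omega_k(n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lp}
For all large $k$ and every fixed $c>0$, the following hold.
\begin{enumerate}[(a)]
\item If $c\ge k^{3/2}(\log k)^3\gamma_k$, then whp $F$ has no fractional interpretation.
\item If $c\le k^{3/2}(\log k)^{-3}\gamma_k$, then whp $F$ has a fractional interpretation.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:three}
Let $k\ge3$.
\begin{enumerate}[(a)]
\item There is a constant $c_k$ such that, for $c\ge c_k$, Algorithm~\ref{alg:clique} applied to the first $\lfloor c_kn\rfloor$ clauses whp refutes $F$. One may take $c_3=110$.
\item For every fixed $c$, whp every resolution refutation of $F$ has size $\exp(\Omega_{k,c}(n))$.
\end{enumerate}
\end{theorem}

\subsection{Proof of the soundness lemma}
\begin{proof}[Proof of Lemma~\ref{lem:sound}]
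Let $u_i=+1$ if $x_i>1/2$ and $u_i=-1$ otherwise, and let $v_{i,Q}=\Ind[x_i\in Q]$. Then $\|v\|^2=Ln$, and $N_C:=(Bv)_C$ counts the enlarged tail literals of $C$ that are true. Sum over the kept clauses to define
\[
  P:=\sum_C(1-\sigma_Cu_{i(C)})(N_C-1)=\sum_CN_C-m'+\sum_C\sigma_Cu_{i(C)}-u^\top Mv .
\]
If $\sigma_Cu_{i(C)}=-1$, the head literal of $C$ is false, so $C$ can be satisfied only if $N_C\ge1$. Thus each term $(1-\sigma_Cu_{i(C)})(N_C-1)$ is a function of the variables of $C$ that is nonnegative whenever $C$ is satisfied. A pseudo-expectation of degree $2k$ therefore has $\pE P\ge0$.

Grouping terms by variable gives $\pE\sum_CN_C\le\sum_i\omega_i$ and $\pE\sum_C\sigma_Cu_{i(C)}\le R$. The matrix $\pE uu^\top$ is positive semidefinite with unit diagonal, so Cauchy--Schwarz gives
\[
  \bigl(\pE u^\top Mv\bigr)^2\le\pE\|M^\top u\|^2\cdot\pE\|v\|^2\le\Sigma Ln .
\]
Hence $m'\le\sum_i\omega_i+R+\sqrt{Ln\Sigma}$, and the algorithm gives up.
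\end{proof}

\subsection{Random formulas}
The next three lemmas are standard, and we prove them in Appendix~\ref{apx:formulas}. The first shows that Theorem~\ref{thm:main}(b) covers a wide range of unsatisfiable formulas.

\begin{lemma}\label{lem:unsat}
If $k\ge3$ and $c\ge2k2^k$, then whp $F$ is unsatisfiable.
\end{lemma}

\begin{lemma}\label{lem:expand}\mbox{}
\begin{enumerate}[(a)]
\item For $k\ge3$ and $c>0$ there is a $\delta>0$ such that, whp, any $s\le\delta n$ clauses contain at least $(k-5/4)s$ distinct variables.
\item If $k$ is large and $c\le k^k$, then whp any $s\le k^{-6}n$ clauses contain at least $ks/2$ distinct variables.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lln}
Let $X$ be a function of the formula. Suppose that adding a clause changes $X$ by at most $O_{k,c}(1+\Delta)$, where $\Delta$ is the number of clauses sharing a variable with it. Then whp $X=\Exp X+o(n)$.

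The same holds if the number of clauses is $\Po(cn)$. In that case $X$ may also depend on an independent Poisson process of marks attached to variables, with $O_{k,c}(n)$ marks in expectation, provided that adding a mark obeys the same bound.
\end{lemma}

\section{Computations for random intervals}\label{sec:int}

\begin{lemma}\label{lem:short}
Let $I_1,\dots,I_r$ be independent random intervals with lengths $\ell_1,\dots,\ell_r$.
\begin{enumerate}[(a)]
\item For all $t>0$, we have $\Prb[\sum_j\ell_j\le t]\le(2t)^r/r!$.
\item For large $r$, the tuple is short with probability $\Omega(2^r/r!)$.
\item Given the lengths, $I_j$ meets a fixed interval of length at most $r^{-2}$ with probability at most $w_j:=(\ell_j+r^{-2})/(1-\ell_j)$. If $r$ is large and the tuple is short, then
\[\sum_jw_j\le1-\frac4r\qquad\text{and}\qquad\max_jw_j\le\frac{3\log r}{r}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
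The lengths have joint density $2^r\prod_j(1-\ell_j)\le2^r$, which gives~(a).

For~(b), this density is at least $2^re^{-2}$ on the region~\eqref{eq:short}. The simplex $\sum_j\ell_j\le1-22/r$ has volume $\Omega(1/r!)$. A uniform point of it satisfies $\Exp\sum_j\ell_j^2\le2/r$ and $\Prb[\ell_j>t]\le e^{-rt}$. So the other two conditions in~\eqref{eq:short} exclude at most a fraction $1/4+1/r$ of the simplex.

The first claim in~(c) holds because the left endpoint is uniform on $[0,1-\ell_j]$. For a short tuple, $\sum_jw_j\le\sum_j\ell_j+2\sum_j\ell_j^2+2/r\le1-4/r$. The bound on the maximum is immediate.
\end{proof}

Clique numbers of random intervals were studied by Scheinerman~\cite{Schei}. We need a non-asymptotic bound.

\begin{lemma}\label{lem:clique}
Consider a Poisson process of intervals, each containing its left endpoint, with $\Lambda$ intervals in expectation. Suppose that every fixed point lies in at most $\lambda$ of them in expectation. Then the clique number $\omega$ satisfies, for every integer $h\ge0$,
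\[
  \Exp(\omega-h)_+\le\Lambda\,\Prb[\Po(\lambda)\ge h].
\]
\end{lemma}
\begin{proof}
Sort a largest clique by left endpoints. Every member after the first $h$ has its left endpoint in at least $h$ other intervals. By Mecke's formula~\cite{LP}, the expected number of intervals with this property is at most the right-hand side.
\end{proof}

In our applications, the intervals on one variable are independent and identically distributed, and their number is binomial with convergent mean. They therefore converge to a Poisson process. The expectations we use converge too, because all moments of their number are bounded. We will also use the bound
\begin{equation}\label{eq:poisson}
  \Prb[\Po(\lambda)\ge h]\le\exp\bigl(-(h-\lambda)^2/(2h)\bigr)\qquad(h\ge\lambda).
\end{equation}

\section{The clique test}\label{sec:clique}

\begin{proof}[Proof of Theorem~\ref{thm:three}(a)]
It suffices to find one ratio $c$ at which the test succeeds. Let $p$ be the probability that a clause is kept. By Lemma~\ref{lem:lln}, whp $m'=pcn+o(n)$ and $\sum_i\omega_i=n\Exp\omega+o(n)$. Here $\omega$ is the clique number of a Poisson process with $\Lambda=kpc$. We need $\Exp\omega<pc$.

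Given its length, $I_j$ contains a fixed point with probability at most $\ell_j/(1-\ell_j)$. So Lemma~\ref{lem:clique} applies with
\[
  \lambda=c\,\Exp\Bigl(\Ind[\text{kept}]\sum_j\frac{\ell_j}{1-\ell_j}\Bigr).
\]
For a kept clause, the sum is almost surely less than $2\sum_j\ell_j\le1$. Thus $\lambda=\theta pc$ for some $\theta=\theta(k)<1$. Take $h=\lceil(1+\theta)pc/2\rceil$. By~\eqref{eq:poisson}, we have $\Exp\omega\le h+1<pc$ once $c$ is large enough.

For $k=3$, Appendix~\ref{apx:numbers} gives $p=127/1152$ and $\lambda=97c/1920$. At $c=110$ this means $pc>12.12$, $\Lambda<36.4$ and $\lambda<5.56$. With $h=11$ we obtain
\[
  \Exp\omega\le11+36.4\,\Prb[\Po(5.56)\ge11]<11+36.4\cdot0.0283<12.04<pc.\qedhere
\]
\end{proof}

Part~(b) follows from the width method of Ben-Sasson and Wigderson; see Appendix~\ref{apx:res}.

\section{The semidefinite test}\label{sec:sdp}

We use two known facts. First, if $W$ is positive semidefinite, then the maximum of $\langle W,U\rangle$ over $U\succeq0$ with unit diagonal is at most $\frac\pi2\max_{u\in\{\pm1\}^n}u^\top Wu$ (Nesterov~\cite{Nes}). Second, a convex $K$-Lipschitz function $f$ of independent uniform signs satisfies
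\begin{equation}\label{eq:convex}
  \Prb[f>\Exp f+t]\le e^{-t^2/(8K^2)};
\end{equation}
see~\cite[Chapter~6]{BLM}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\alpha:=c\,\Prb[C\text{ is lopsided}]$ and $H:=\lfloor2\alpha\rfloor$. A random interval qualifies as a head with probability $1/8$. By Lemma~\ref{lem:short}(b) with $r=k-1$,
\begin{equation}\label{eq:alpha}
  \alpha=\Omega\Bigl(ck\,\frac{2^{k-1}}{(k-1)!}\Bigr)=\Omega(ck^2/\gamma_k)=\Omega(k^3\log^3k).
\end{equation}

\emph{The linear terms.} By Lemma~\ref{lem:short}(c), Lemma~\ref{lem:clique} applies to the enlarged tail intervals on a variable, with $\Lambda\le k\alpha$ and $\lambda=\alpha(1-4/k)$. Taking $h=\lceil\alpha(1-3/k)\rceil$ and using~\eqref{eq:poisson} and~\eqref{eq:alpha}, we get
\[
  \Exp\omega\le h+k\alpha\,e^{-\alpha/(2k^2)}\le\alpha(1-3/k)+2 .
\]
Taking $h=H$ gives $\Prb[\omega>H]\le k\alpha e^{-\alpha/5}$. By Cauchy--Schwarz, the expected number of lopsided clauses discarded because of one given variable is, in the limit, at most $(k\alpha+1)\sqrt{k\alpha}\,e^{-\alpha/10}\le1/2$. Lemma~\ref{lem:lln} now shows that whp
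\begin{equation}\label{eq:gap}
  (\alpha-1)n\le m'\le2\alpha n
  \quad\text{and}\quad
  m'-\sum_i\omega_i\ge\Bigl(\frac{3\alpha}k-4\Bigr)n\ge\frac{\alpha n}k .
\end{equation}

\emph{The signed terms.} Condition on which clauses are lopsided, on their variables and on their tails, and assume~\eqref{eq:gap}. This fixes the kept clauses and the matrix $B$. By reflection symmetry of the heads, the signs $\sigma_C$ remain independent and uniform.

We have $R=\max_{u\in\{\pm1\}^n}\sum_C\sigma_Cu_{i(C)}$. Hoeffding's inequality and a union bound show that whp $R\le2\sqrt{m'n}=O(\sqrt\alpha\,n)$.

The row sums of $B$ are at most $2kL$. All enlarged intervals with piece $Q$ have a common point, so a nonzero column $(i,Q)$ has sum at most $\omega_i\le2\alpha$. Put $K:=\sqrt{4kL\alpha}$. Then the operator norm and the Frobenius norm of $B$ satisfy
\[
  \|B\|\le K,\qquad\|B\|_F^2\le2kLm'\le K^2n .
\]
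Fix $u\in\{\pm1\}^n$. The quantity $\|M^\top u\|=\|\sum_C\sigma_Cu_{i(C)}B_C\|$ is a convex $K$-Lipschitz function of the signs, with mean at most $\|B\|_F$. By~\eqref{eq:convex}, it exceeds $4K\sqrt n$ with probability at most $e^{-9n/8}$. So whp this happens for no $u$, and Nesterov's bound gives $\Sigma=O(kL\alpha n)$.

Consequently $R+\sqrt{Ln\Sigma}=O(\sqrt{k\alpha}\,\log k)\,n$. By~\eqref{eq:alpha}, this is less than $\alpha n/k$ for large $k$. Together with~\eqref{eq:gap}, this shows that the algorithm reports ``unsatisfiable''. Lemma~\ref{lem:sound} completes the proof.
\end{proof}

\section{Fractional interpretations}\label{sec:frac}

Both lower bounds rest on the following proposition.

\begin{proposition}\label{prop:cover}
Let $k$ be large, let $r\in\{k-1,k\}$, and put $\rho:=\binom kr2^r/r!$. Suppose that $c\rho\le k^{3/2}(\log k)^{-3}$. Then whp there are probability measures $\mu_1,\dots,\mu_n$ on $[0,1]$ such that, for every clause and every $r$-element set $J\subseteq\{1,\dots,k\}$,
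\[
  \sum_{j\in J}\mu_{i_j}(I_j)\ge1+\frac1k .
\]
\end{proposition}

For $r=k$ we have $\rho=1/\gamma_k$, so the proposition implies Theorem~\ref{thm:lp}(b).

We start from Lebesgue measure. The clauses that it serves badly vote on small local shifts of mass. After the vote very few clauses fail, and we repair these one by one.

The conclusion survives the deletion of clauses. So we may let the number of clauses be $\Po(c'n)$, where $c'\ge2c$ is defined by
\[
  \alpha:=c'\rho=2k^{3/2}(\log k)^{-3}.
\]
Let $\ell(C)$ be the sum of the $r$ smallest lengths in $C$. Lemma~\ref{lem:short}(a) gives
\begin{equation}\label{eq:count}
  \Exp\#\{C:\ell(C)\le t\}\le\alpha t^rn .
\end{equation}

\subsection{The vote}
Divide $[0,1]$ into
\begin{equation}\label{eq:D}
  D:=\bigl\lceil k^{3/2}\sqrt{\log k}\,\bigr\rceil
\end{equation}
equal cells. Call a clause \emph{needy} if $\ell(C)\le1+10/k$. A \emph{voter} is a literal of a needy clause whose length lies in $(1/D,1/2]$. A voter $x_i\in[a,b]$ casts two votes at the variable $x_i$: a minus vote in the cell of $a$, and a plus vote in the cell of $b$. These two cells are different.

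Fix a variable and a cell. Each clause casts at most one vote there, so the numbers of plus and minus votes are independent Poisson variables. Given its length, a voter has a specified endpoint in the cell with probability at most $2/D$. By~\eqref{eq:count}, both means are therefore at most
\[
  \lambda:=2e^{10}k\alpha/D=\Theta\bigl(k(\log k)^{-7/2}\bigr).
\]
Add independent Poisson dummy votes so that both means are exactly $\lambda$.

For $y\in[0,1]$, let $\zeta_i(y)\in\{-1,0,1\}$ be the sign of the vote total at $x_i$ in the cell of $y$. Let $\mu_i$ have density $1+\zeta_i$ on the left half of each cell and $1-\zeta_i$ on the right half. This is a probability measure. If $T(y)\le1/(2D)$ denotes the distance from $y$ to the nearest multiple of $1/D$, then
\begin{equation}\label{eq:mu}
  \mu_i([a,b])=(b-a)+\zeta_i(b)T(b)-\zeta_i(a)T(a).
\end{equation}
Say that a clause \emph{fails} if $\sum_{j\in J}\mu_{i_j}(I_j)<1+5/k$ for some $r$-element set $J$.

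\begin{lemma}\label{lem:few}
Whp at most $k^{-6}n$ clauses fail.
\end{lemma}
\begin{proof}
Adding a clause or a dummy vote changes $\mu_i$ only at its own variables. By Lemma~\ref{lem:lln}, it suffices to show that $O(k^{-7})n$ clauses fail in expectation. By Mecke's formula, we may add a fixed clause $C$, with intervals $I_j=[a_j,b_j]$, to the random formula and bound the probability that $C$ fails.

The expected number of other clauses that contain two variables of $C$ is $O_k(1/n)$. Give each variable of $C$ its own independent copy of this part of the Poisson process. This changes the votes only with probability $O_k(1/n)$, which contributes $O_k(1)$ failing clauses in total. It preserves the law of the votes at each variable, and it makes the quantities $Y_j:=\mu_{i_j}(I_j)$ independent.

By~\eqref{eq:mu}, we have $|Y_j-\ell_j|\le1/D$. Without the votes of $C$, each vote total is distributed as the difference $V$ of two independent $\Po(\lambda)$ variables. Hence $\Exp Y_j=\ell_j$ if the $j$th literal is not a voter. If it is a voter, then
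\[
  \Exp Y_j=\ell_j+\beta\bigl(T(a_j)+T(b_j)\bigr),\qquad\text{where }\beta:=\Exp\sgn(V+1).
\]
By symmetry, $\beta\ge\Prb[V=0]=\sum_t\Prb[\Po(\lambda)=t]^2$. At least $3/4$ of the mass of $\Po(\lambda)$ lies within $2\sqrt\lambda$ of $\lambda$. So Cauchy--Schwarz gives $\beta=\Omega(\lambda^{-1/2})$, and
\begin{equation}\label{eq:boost}
  \beta k/D=\Omega\bigl((\log k)^{5/4}/k\bigr).
\end{equation}
There are at most $k$ sets $J$. If $\sum_{j\in J}\Exp Y_j\ge1+t/k$ for all of them, where $t\ge10$, then Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
  \Prb[C\text{ fails}]\le k\exp\Bigl(-\frac{(t-5)^2D^2}{2k^3}\Bigr)\le k^{1-(t-5)^2/2}.
\end{equation}
We distinguish three kinds of clauses.

\emph{Clauses that are not needy.} Group them by the integer $t\ge10$ for which $1+t/k<\ell(C)\le1+(t+1)/k$. By~\eqref{eq:count} and~\eqref{eq:hoeff}, the expected number that fail is at most
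\[
  \alpha n\sum_{t\ge10}e^{t+1}k^{1-(t-5)^2/2}=O(k^{-10})n .
\]

\emph{Typical needy clauses.} Call a needy clause \emph{typical} if $\ell(C)\ge1-10(\log k)/k$ and at least $k/4$ of its voters have $T(a_j)\ge1/(8D)$. A set $J$ omits at most one literal. So~\eqref{eq:boost} gives, for large $k$,
\[
  \sum_{j\in J}\Exp Y_j\ge1-\frac{10\log k}k+\frac{\beta(k/4-1)}{8D}\ge1+\frac{10}k .
\]
By~\eqref{eq:count} and~\eqref{eq:hoeff}, $O(k^{-10})n$ typical clauses fail in expectation.

\emph{The other needy clauses.} We count all of these as failing. By~\eqref{eq:count}, the expected number of clauses with $\ell(C)<1-10(\log k)/k$ is at most $\alpha k^{-9}n\le k^{-7}n$.

Next let $g:=\lceil k/4\rceil$. If a needy clause has $g$ intervals of length at most $1/D$, then it has $g$ such intervals among its $r$ shortest. By Lemma~\ref{lem:short}(a), a random clause is of this kind with probability at most
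\[
  \binom kr\binom rg\Bigl(\frac2D\Bigr)^g\frac{\bigl(2(1+10/k)\bigr)^{r-g}}{(r-g)!}\le\rho\,e^{10}2^k\Bigl(\frac kD\Bigr)^g\le\rho\,e^{-k}.
\]
So at most $\alpha e^{-k}n$ such clauses are expected.

A needy clause has at most three intervals longer than $1/2$. Hence every remaining needy clause has at least $3k/4-3$ voters. Given the lengths, each voter has $T(a_j)<1/(8D)$ with probability at most $1/4+1/(2D)\le1/3$, independently of the others. So, with conditional probability $1-e^{-\Omega(k)}$, at least $k/4$ voters have $T(a_j)\ge1/(8D)$. The exceptions contribute $\alpha e^{-\Omega(k)}n$ clauses in expectation. This completes the count.
\end{proof}

\subsection{The repair}
\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Whp the formula has at most $k^kn$ clauses. By Lemmas~\ref{lem:few} and~\ref{lem:expand}(b), whp any $s$ failing clauses contain at least $ks/2$ variables. By Hall's theorem, we can assign to each failing clause $\lfloor k/2\rfloor$ of its variables, with no variable assigned twice.

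If $x_i$ is assigned to a clause in which its literal is $x_i\in[a,b]$, replace $\mu_i$ by $(1-3/k)\mu_i+(3/k)\delta_a$, where $\delta_a$ is the point mass at $a$. For a failing clause, every sum over a set $J$ is now at least $(\lfloor k/2\rfloor-1)\cdot3/k$. For any other clause it is at least $(1-3/k)(1+5/k)$. Both bounds are at least $1+1/k$ when $k\ge15$.
\end{proof}

\subsection{The vote is nearly optimal}
We use an inequality of Feige~\cite{Fei06}. If $Y_1,\dots,Y_k$ are independent and nonnegative, with means at most $w$, then for every $\eta>0$,
\begin{equation}\label{eq:feige}
  \Prb\Bigl[\sum_jY_j<\sum_j\Exp Y_j+\eta w\Bigr]\ge\min\Bigl\{\frac\eta{1+\eta},\frac1{13}\Bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lp}(a)]
Keep the clauses whose $k$ intervals form a short tuple. By Lemma~\ref{lem:short}(b), whp their number is $m'=\Omega(k^{3/2}\log^3k)\,n$. Given $m'$, they are independent and identically distributed.

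Divide $[0,1]$ into $k^2$ equal cells, and now let $I^+$ be the union of those cells that meet $I$. Take $D$ from~\eqref{eq:D}. Call $\nu=(\nu_1,\dots,\nu_n)$ \emph{coarse} if each $\nu_i$ is an average of $D$ point masses at left ends of cells. There are at most $k^{2Dn}$ coarse families. Say that $\nu$ \emph{starves} a kept clause if
\[
  \sum_j\nu_{i_j}(I_j^+)<1-\frac2k .
\]

Fix a coarse $\nu$, and condition on the variables and lengths of a kept clause. The quantities $Y_j:=\nu_{i_j}(I_j^+)$ are then independent. By Lemma~\ref{lem:short}(c), their means are at most $w:=3(\log k)/k$ and add up to at most $1-4/k$. Inequality~\eqref{eq:feige} with $\eta=2/(3\log k)$ shows that the clause is starved with probability at least $1/(2\log k)$.

By Chernoff's bound, the probability that $\nu$ starves fewer than $m'/(4\log k)$ kept clauses is at most $e^{-m'/(16\log k)}$. The exponent is $\Omega(k^{3/2}\log^2k)\,n$, whereas $\log k^{2Dn}=O(k^{3/2}\log^{3/2}k)\,n$. So for large $k$, whp every coarse family starves at least $m'/(4\log k)$ kept clauses.

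Suppose that this holds and that $\mu$ is a fractional interpretation. Move the mass of each cell to its left end; this does not change any $\mu_i(I^+)$. Choose independent uniform $\xi_1,\dots,\xi_n\in(0,1)$. Let $\nu_i$ be the average of the point masses at the quantiles of $\mu_i$ of levels $(t-\xi_i)/D$, for $t=1,\dots,D$. Then $\nu$ is coarse.

The levels whose quantile lies in $I^+$ form an interval of length $\mu_i(I^+)$. Hence $\nu_i(I^+)$ has mean $\mu_i(I^+)$, and almost surely it takes one of two consecutive multiples of $1/D$. The variables of a clause are distinct, so Hoeffding's inequality applies. It shows that each kept clause is starved with probability at most $\exp(-8D^2/k^3)\le k^{-8}$. Some coarse family therefore starves at most $k^{-8}m'$ kept clauses, a contradiction.
\end{proof}

\section{The sum-of-squares lower bound}\label{sec:sos}

The case $r=k-1$ of Proposition~\ref{prop:cover} lets every clause spare any one of its literals. This is enough to satisfy the clause with pairwise independent literals. The next lemma is part of~\cite[Theorem~2.2]{RN}; we include the construction.

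\begin{lemma}[\cite{RN}]\label{lem:pairwise}
Let $p_1,\dots,p_k\in[0,1]$, and suppose that any $k-1$ of them add up to at least $1$. Then there are pairwise independent random bits with means $p_1,\dots,p_k$ that are never all zero.
\end{lemma}
\begin{proof}
Let $p:=p_k$ be the largest. Suppose first that $p_1+\dots+p_{k-1}=1$. Choose among three cases.
\begin{itemize}
\item With probability $1-p$, a single bit $j<k$ equals $1$, where $j$ is chosen with probability $p_j$.
\item With probability $p(1-p)$, only bit $k$ equals $1$.
\item With probability $p^2$, bit $k$ equals $1$, and the others are independent with means $p_j/p$.
\end{itemize}
Bit $j$ has mean $p_j$, and the product of any two bits $j\ne l$ has mean $p_jp_l$.

In general, lower $p_1,\dots,p_{k-1}$ until their sum is $1$ and use this construction. Then restore the means by taking the disjunction of each bit with an independent bit.
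\end{proof}

The definition of a pseudo-expectation applies to any system of constraints on $k$ variables each, over any finite domain. We use the following theorem of Kothari, Mori, O'Donnell and Witmer.

\begin{theorem}[\cite{KMOW}]\label{thm:kmow}
Fix $k\ge3$, $q\ge2$ and $\delta>0$, and let $n$ be large. Consider constraints on $n$ variables with values in $[q]=\{1,\dots,q\}$. Suppose that each constraint involves $k$ distinct variables, and that its satisfying assignments support a distribution on $[q]^k$ whose two-coordinate marginals are all uniform. Suppose also that any $s\le\delta n$ constraints involve at least $(k-5/4)s$ variables. Then the system has a pseudo-expectation of degree $\Omega_{k,\delta}(n)$.
\end{theorem}

This is their main theorem in the form of~\cite[Section~2]{KMOW}, which allows a different distribution for each constraint, with the parameters $\tau=3$ and $\zeta=1/2$. Their plausibility assumption asks that small subgraphs of the factor graph with $s$ constraints and $e$ edges have at least $e-5s/4$ variables. It follows from our hypothesis, since deleting an edge removes at most one variable.

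\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $r=k-1$ we have $\rho=k^2/(2\gamma_k)$, so Proposition~\ref{prop:cover} applies. Let $\mu_1,\dots,\mu_n$ be the measures it provides, and put $q:=k^2$. Define $\phi_i\colon[q]\to A_i$ by taking the quantile of $\mu_i$ of level $(t-\frac12)/q$, for $t\in[q]$, and lowering it to the nearest element of $A_i$.

Fix a clause. Put $S_j:=\phi_{i_j}^{-1}(I_j)$ and $p_j:=|S_j|/q$. Then $p_j\ge\mu_{i_j}(I_j)-1/q$, so any $k-1$ of the $p_j$ add up to at least $1$. Draw bits as in Lemma~\ref{lem:pairwise}. Given the bits, choose $t_1,\dots,t_k$ independently, with $t_j$ uniform on $S_j$ if bit $j$ is $1$ and uniform on $[q]\setminus S_j$ otherwise. Each pair $(t_j,t_l)$ with $j\neq l$ is uniform on $[q]^2$, and the values $\phi_{i_j}(t_j)$ always satisfy the clause.

Pull the clauses of $F$ back along $\phi=(\phi_1,\dots,\phi_n)\colon[q]^n\to A$. By the previous paragraph and Lemma~\ref{lem:expand}(a), whp the resulting system satisfies the hypotheses of Theorem~\ref{thm:kmow}, with $\delta$ depending only on $k$. Let $\pE'$ be its pseudo-expectation. Composition with $\phi$ preserves products and does not increase degrees. Hence $\pE f:=\pE'(f\circ\phi)$ is a pseudo-expectation of degree $\Omega_k(n)$ for~$F$.
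\end{proof}

\section{Conclusions and outlook}\label{sec:concl}

For large $k$, random $k$-iSAT formulas are unsatisfiable and yet require linear SoS degree throughout the range $2k2^k\le c\le k^{-1/2-o(1)}\gamma_k$. From $k^{1+o(1)}\gamma_k$ on, they can be refuted in polynomial time. Our lower bounds concern specific proof systems, and we prove nothing about arbitrary algorithms. Three questions remain open.

First, the two bounds of Theorem~\ref{thm:main} differ by a factor $k^{3/2+o(1)}$. Our pseudo-expectation is built from pairwise independent distributions, while Algorithm~\ref{alg:sdp} has to allow for weak correlations between the head and the tail of a clause. Can such correlations be maintained at high degree?

Second, Theorem~\ref{thm:main}(b) says nothing for small $k$. Is there a ratio at which random 3-iSAT is whp unsatisfiable and has pseudo-expectations of unbounded degree? Such a ratio would have to be below $110$, since a formula that the clique test refutes has no pseudo-expectation of degree $2k$.

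Third, does the linear program have a sharp threshold for each $k$, and is this threshold asymptotic to a constant multiple of $k^{3/2}\gamma_k$?

\appendix
\section{Deferred proofs}

\subsection{Proofs of Lemmas~\ref{lem:unsat}, \ref{lem:expand} and~\ref{lem:lln}}\label{apx:formulas}

\begin{proof}[Proof of Lemma~\ref{lem:unsat}]
We follow the argument of Laus and Theis~\cite{LT} for regular formulas. By monotonicity we may take $c=2k2^k$. Condition on the variables in all clauses. An element of $A$ is specified by choosing, for each variable, either $0$ or one of its occurrences. By the inequality of arithmetic and geometric means, there are at most $(kc+1)^n$ choices.

Fix a choice. At least $m-n$ clauses contain no chosen occurrence, and their intervals are independent of the resulting interpretation. A random interval contains a point $y$ with probability $2y(1-y)\le1/2$. So the expected number of satisfying choices is at most $\bigl((kc+1)e^{-(c-1)/2^k}\bigr)^n$. This tends to $0$, since $\log(2k^22^k+1)<2k-2^{-k}$ for $k\ge3$.
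\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Expose the $ks$ variables of $s$ given clauses one at a time. Each repeats an earlier one with conditional probability at most $2ks/n$. So the probability that some $s$ clauses have at least $\kappa s$ repetitions is at most
\[
  \binom ms2^{ks}\Bigl(\frac{2ks}n\Bigr)^{\kappa s}\le\Bigl[2ekc\,2^k\Bigl(\frac{2ks}n\Bigr)^{\kappa-1}\Bigr]^s .
\]
For~(a), take $\kappa=5/4$ and $\delta$ small. For~(b), take $\kappa=k/2$; then $2ks/n\le k^{-4}$, and the bracket is at most $6\cdot2^kk^{5-k}$. In both cases the bracket is at most $1/2$ on the whole range of $s$, and it tends to $0$ for each fixed $s$. Hence the sum over $s$ tends to $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
We have $\Exp\Delta^2=O_{k,c}(1)$. So $X$ has variance $O_{k,c}(n)$, by the Efron--Stein inequality~\cite{BLM} or, in the Poisson case, by the Poincar\'e inequality~\cite{LP}. Chebyshev's inequality finishes the proof.
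\end{proof}

\subsection{Computations for Theorem~\ref{thm:three}(a)}\label{apx:numbers}
On the simplex $\ell_1+\ell_2+\ell_3\le1/2$, a product of $j$ distinct coordinates has integral $2^{-3-j}/(3+j)!$. For $j=0,1,2,3$, these integrals are $960$, $120$, $12$ and $1$, each divided by $46080$. Therefore
\begin{align*}
  p&=8\int(1-\ell_1)(1-\ell_2)(1-\ell_3)=\frac{8(960-360+36-1)}{46080}=\frac{127}{1152},\\
  \frac\lambda c&=3\cdot8\int\ell_1(1-\ell_2)(1-\ell_3)=\frac{24(120-24+1)}{46080}=\frac{97}{1920}.
\end{align*}
Comparing the Poisson tail with a geometric series gives
\[
  \Prb[\Po(5.56)\ge11]\le\frac{e^{-5.56}\,5.56^{11}}{11!}\cdot\frac1{1-5.56/12}<\frac{0.01515}{0.5366}<0.0283 .
\]

\subsection{Proof of Theorem~\ref{thm:three}(b)}\label{apx:res}
Take $\delta$ from Lemma~\ref{lem:expand}(a). Among any $s\le\delta n$ clauses, at least $2(k-5/4)s-ks\ge s/2$ variables occur exactly once. By induction on $s$, any such set of clauses is satisfiable.

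Define the \emph{weight} of a Boolean clause as the least number of clauses of $F$ that imply it on $A$. Initial clauses have weight at most $1$, the weight is subadditive under resolution, and the empty clause has weight greater than $\delta n$. So every refutation contains a Boolean clause $K$ of weight between $\delta n/2$ and $\delta n$. Let $\mathcal G$ be a smallest set of clauses of $F$ that implies $K$.

Suppose that $x_i$ occurs in just one clause $C$ of $\mathcal G$. By minimality, some interpretation satisfies $\mathcal G\setminus\{C\}$ and falsifies $K$. Changing only $x_i$, we can satisfy all of $\mathcal G$, and hence $K$. So $K$ involves one of the $z_{i,a}$. It follows that $K$ has width at least $\delta n/4$.

The encoding has $N\le n+km$ variables, and whp its initial width is $w_0=O_{k,c}(\log n)$. By~\cite{BW}, a refutation of size $S$ yields one of width $w_0+O(\sqrt{N\log S})$. Therefore $\log S=\Omega_{k,c}(n)$. \qed

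\end{document}
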